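\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Second Euler-Lagrange Equation on Time Scales:\\
a Counterexample and Short Proofs of Corrected Statements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of [Eur. J. Control 17 (2011), 9--18] asserts that local
minimizers of a delta integral satisfy a second Euler-Lagrange equation on
every time scale. This is false, so no proof of it at full strength exists.
We show that the assertion holds on a given time scale if and only if that
time scale is a real interval. We then give a short proof that, on any time
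scale, the equation is equivalent to stationarity under deformations of the
time scale itself. Under the original hypotheses, we prove that the equation
survives along the right-dense points, and we compute the change of energy
across a gap. As an application we state Noether's theorem with the hypothesis
that it requires.
\end{abstract}

\section{INTRODUCTION}

Hilger's calculus on time scales treats continuous and discrete time within
one formalism \cite{BP}. Its variational theory \cite{Bohner} starts from the
following problem. Let $\T$ be a compact time scale with at least three
points, $a=\min\T$, $b=\max\T$, and let $L:\R\times\R^n\times\R^n\to\R$ be of
class $C^1$. One seeks
\begin{equation}\label{P}
I[q]=\int_a^b L(t,q^\sigma(t),q^\Delta(t))\,\Delta t\longrightarrow\min,
\qquad q\in C^1_{rd},\quad q(a)=q_a,\quad q(b)=q_b .
\end{equation}
Along a trajectory $q$ we write
\begin{gather*}
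v=q^\Delta,\qquad z(t)=(t,q^\sigma(t),v(t)),\qquad p=\partial_3L(z),\\
H=p\cdot v-L(z),\qquad \HH=H+\mu\,\partial_1L(z).
\end{gather*}
Bartosiewicz, Martins and Torres \cite[Theorem~5]{BMT} state that every local
minimizer of \eqref{P} satisfies
\begin{equation}\label{E}
\HH^\Delta(t)=-\partial_1L(z(t)).
\end{equation}
Since $\HH$ is defined only on $\T^\kappa$, we read \eqref{E} in the
integrated form at which their proof arrives:
\begin{equation}\label{F}
F(t):=\HH(t)+\int_a^t\partial_1L(z(s))\,\Delta s
\quad\text{is constant on }\T^\kappa .
\end{equation}

Three points suffice to refute this statement.

\begin{ex}\label{ex:three}
Let $\T=\{0,1,2\}$, $L(t,u,v)=\frac12v^2+u$ and $q(0)=q(2)=0$. With $x=q(1)$
we have $I[q]=x^2+x$, so the unique global minimizer has $x=-\frac12$. Here
$\HH=\frac12v^2-q^\sigma$, which gives $\HH(0)=\frac58$ and $\HH(1)=\frac18$.
Thus $\HH^\Delta(0)=-\frac12$, although $\partial_1L=0$.
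\end{ex}

A simpler proof of the published statement is therefore impossible, and we do
not claim one. In Section~\ref{sec:main} we prove the following instead.
\begin{itemize}
\item On every time scale, \eqref{F} holds exactly when $I$ is stationary
under deformations of $\T$ (Theorem~\ref{thm:def}). The proof is a single
differentiation. It uses neither the change of coordinates of \cite{BMT} nor
the first Euler-Lagrange equation.
\item The published statement is true for $\T=[a,b]$ and false for every other
$\T$ (Theorem~\ref{thm:class}).
\item With the hypotheses of \cite{BMT} unchanged, \eqref{E} holds when the
derivative is taken within the set of right-dense points. Across a gap it is
replaced by an explicit formula (Theorem~\ref{thm:fixed}).
\end{itemize}

The closest earlier work is that of Anerot, Cresson and Pierret \cite{ACP}.
They gave numerical evidence against the Noether theorem of \cite{BT} and
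questioned \eqref{E} on that ground. Their Lemma~3 identifies an analogue of
\eqref{E} as the extra critical point equation obtained when time is made a
dependent variable. It concerns nonshifted problems with
$\nabla$-differentiable $\sigma$, and Theorem~\ref{thm:def} is its counterpart
for \eqref{P} with no condition on $\T$. The criticism is continued in
\cite{ACHP} and disputed in \cite{Torres}, where the discussion is restricted
to $\T=\R$. We have not consulted the full text of \cite{ACHP}, and we claim no
priority for the observation that \eqref{E} can fail.

The methods also have predecessors. For $\T=[a,b]$, the proof of
Theorem~\ref{thm:def} is the classical inner variation \cite{GH}. In discrete
mechanics, an energy equation obtained by varying the time nodes appears in
\cite{Lee,KMO,MW}, and a similar phenomenon for sampled-data controls appears
in \cite{BD}. Theorem~\ref{thm:fixed} combines a needle variation with the
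classical argument for the constancy of the maximized Hamiltonian \cite{PBGM}.
For maximum conditions on time scales, see \cite{BoT,MT}.

\section{PRELIMINARIES ON TIME SCALES}

We follow the notation of \cite{BP}. Thus $\sigma$ is the forward jump
operator, with $\sigma(b)=b$, and $\mu(t)=\sigma(t)-t$. The set $\T^\kappa$ is
$\T$ with $b$ removed if $b$ is left-scattered. We put
\[
D=\{t\in\T^\kappa:\mu(t)=0\}.
\]
An rd-continuous function is bounded, is continuous at each point of $D$, and
has a delta antiderivative. For $q\in C^1_{rd}$, the functions $z$, $p$, $H$
and $\HH$ are rd-continuous on $\T^\kappa$. We use the rules
\[
f^\sigma=f+\mu f^\Delta,\qquad (fg)^\Delta=f^\Delta g^\sigma+fg^\Delta,
\]
and two further textbook facts.

\emph{Change of time} \cite[Theorems~1.93, 1.97, 1.98]{BP}. Let
$S\in C^1_{rd}(\T,\R)$ with $\inf S^\Delta>0$, and let $q\in C^1_{rd}$. Then
$S(\T)$ is a time scale, $y=q\circ S^{-1}$ is of class $C^1_{rd}$ on it, and
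\begin{equation}\label{change}
y^{\tilde\sigma}\circ S=q^\sigma,\qquad
y^{\tilde\Delta}\circ S=\frac{q^\Delta}{S^\Delta},\qquad
\int_{S(a)}^{S(b)}f\,\tilde\Delta s=\int_a^b(f\circ S)S^\Delta\,\Delta t
\end{equation}
for rd-continuous $f$. Tildes refer to $S(\T)$.

\emph{Delta measure} \cite{Gus}. The delta integral of an rd-continuous
function is its Lebesgue integral for the measure that gives mass $d-c$ to
$[c,d)\cap\T$ whenever $c<d$ belong to $\T$. In particular, dominated
convergence applies.

\begin{definition}\label{def:min}
An admissible $q$ is a \emph{local minimizer} of \eqref{P} if there is
$\delta>0$ such that $I[q]\le I[q+\eta]$ for all $\eta\in C^1_{rd}$ with
$\eta(a)=\eta(b)=0$ and $\sup|\eta^\sigma|+\sup|\eta^\Delta|<\delta$.
\end{definition}

Let $V=\{\theta\in C^1_{rd}(\T,\R):\theta(a)=\theta(b)=0\}$. The following
DuBois-Reymond lemma is standard \cite{Bohner}. We include its proof.

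\begin{lemma}\label{lem:dbr}
Let $f,g:\T^\kappa\to\R$ be rd-continuous. Then
$\int_a^b(f\theta^\sigma+g\theta^\Delta)\,\Delta t=0$ for all $\theta\in V$ if
and only if $G(t)=g(t)-\int_a^tf\,\Delta s$ is constant on $\T^\kappa$.
\end{lemma}

\begin{proof}
By the product rule, the integral equals $\int_a^bG\theta^\Delta\Delta t$,
which vanishes if $G$ is constant. Conversely, let $\bar G$ be the mean value
of $G$ and take $\theta(t)=\int_a^t(G-\bar G)\,\Delta s\in V$. Then
$\int_a^b(G-\bar G)^2\Delta t=0$. Hence $G=\bar G$ at right-scattered points,
which have positive mass, and at points of $D$, by continuity.
\end{proof}

At a local minimizer, the first variation
$\int_a^b(\partial_2L(z)\cdot\eta^\sigma+p\cdot\eta^\Delta)\,\Delta t$
vanishes for every $\eta\in V^n$. Applying Lemma~\ref{lem:dbr} to each
coordinate gives the first Euler-Lagrange equation
\begin{equation}\label{EL}
p(t)=p(a)+\int_a^t\partial_2L(z(s))\,\Delta s,\qquad t\in\T^\kappa .
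\end{equation}

\section{MAIN RESULTS}\label{sec:main}

For $\theta\in V$ and small $|\varepsilon|$, let
$S_\varepsilon(t)=t+\varepsilon\theta(t)$. Then
$\T_\varepsilon=S_\varepsilon(\T)$ is a time scale with endpoints $a$ and $b$.
The function $q_\varepsilon=q\circ S_\varepsilon^{-1}$ is defined on
$\T_\varepsilon$ and has the same boundary values as $q$. Let
$J_\theta(\varepsilon)$ be the value at $q_\varepsilon$ of the functional
\eqref{P} formed on $\T_\varepsilon$.

\begin{definition}
A function $q\in C^1_{rd}$ is \emph{stationary under deformations of $\T$} if
$J_\theta'(0)=0$ for every $\theta\in V$.
\end{definition}

\begin{theorem}[the second Euler-Lagrange equation]\label{thm:def}
On any time scale $\T$, a function $q\in C^1_{rd}$ satisfies \eqref{F} if and
only if it is stationary under deformations of $\T$.
\end{theorem}

\begin{proof}
By \eqref{change},
\[
J_\theta(\varepsilon)=\int_a^b
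L\Bigl(t+\varepsilon\theta,\;q^\sigma,\;
\frac{v}{1+\varepsilon\theta^\Delta}\Bigr)
(1+\varepsilon\theta^\Delta)\,\Delta t .
\]
All the arguments are bounded and $L$ is $C^1$, so we may differentiate under
the integral sign. Using $\theta=\theta^\sigma-\mu\theta^\Delta$, we get
\[
J_\theta'(0)=\int_a^b\bigl(\partial_1L(z)\,\theta-H\theta^\Delta\bigr)\Delta t
=\int_a^b\bigl(\partial_1L(z)\,\theta^\sigma-\HH\theta^\Delta\bigr)\Delta t .
\]
Now apply Lemma~\ref{lem:dbr} with $f=\partial_1L(z)$ and $g=-\HH$, for which
$G=-F$.
\end{proof}

Thus \eqref{F} is a necessary condition when the time scale is optimized
together with the trajectory. In problem \eqref{P}, however, $\T$ is fixed.

\begin{theorem}[range of validity of the published statement]\label{thm:class}
If $\T=[a,b]$, then every local minimizer of \eqref{P} satisfies \eqref{F}.
For every other $\T$ and every $n$, there are an autonomous polynomial
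Lagrangian and boundary values for which the unique global minimizer violates
\eqref{F}.
\end{theorem}

\begin{proof}
If $\T=[a,b]$, then $\T_\varepsilon=\T$. Moreover $q_\varepsilon\to q$ in
$C^1$ as $\varepsilon\to0$, by \eqref{change} and the uniform continuity of
$q$ and $\dot q$. So $J_\theta$ has a local minimum at $0$, and
Theorem~\ref{thm:def} applies.

Otherwise $\T$ has a right-scattered point $c$. Choose it with
$d:=\sigma(c)<b$ if that is possible. Let $n=1$ and
\[
L(t,u,v)=\tfrac12v^2+u,\qquad q(t)=\int_a^t(s-d)\,\Delta s ,
\]
and take the boundary values of this $q$. For $\eta\in V$ we have
$(t-d)\eta^\Delta+\eta^\sigma=((t-d)\eta)^\Delta$, and therefore
\[
I[q+\eta]-I[q]=\tfrac12\int_a^b(\eta^\Delta)^2\,\Delta t .
\]
Hence $q$ is the unique global minimizer. Along it,
\[
F(t)=\HH(t)=\tfrac12(t-d)^2-q^\sigma(t).
\]

If $d<b$, then $d\in\T^\kappa$. Since $q^\Delta(d)=0$, we have
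$q^\sigma(d)=q(d)=q^\sigma(c)$, so $F(d)-F(c)=-\frac12\mu(c)^2\ne0$.

If $d<b$ cannot be arranged, then $\T=[a,c]\cup\{b\}$, with $a<c$ because $\T$
has at least three points. In this case
$F(c)-F(c^-)=q(c)-q(b)=\mu(c)^2\neq0$.

For $n>1$, use $L=\frac12|v|^2+u_1$ and set the other coordinates of $q$ equal
to zero.
\end{proof}

\begin{remark}
The proof in \cite{BMT} passes to the time variable $\tau=t-c^Tq_0(t)$, where
$q_0$ is the minimizer and $c$ is a small vector. It then asserts that the
transformed trajectory $\eta_0$ minimizes the transformed functional. This is
the faulty step. A competitor $\eta$ corresponds to a trajectory on the set of
points $\tau+c^T\eta(\tau)$, which in general is not $\T$. On a finite time
scale, for instance, adding $h$ to $\eta_0$ at an interior node moves that
node by $c^Th$. Minimality on $\T$ gives no information about such
competitors.
\end{remark}

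We now keep $\T$ fixed and assume only that $q$ is a local minimizer. Put
\[
K(t,w)=p(t)\cdot w-L(t,q^\sigma(t),w),
\qquad\text{so that}\qquad H(t)=K(t,v(t)).
\]

\begin{lemma}[local Weierstrass condition]\label{lem:W}
Let $q$ be a local minimizer, with $\delta$ as in Definition~\ref{def:min}.
If $t\in D$ and $|w|<\delta$, then $K(t,v(t)+w)\le H(t)$.
\end{lemma}

\begin{proof}
For a Borel function $\varphi:\T\to[0,1]$ with mean value $\bar\varphi$, put
$g=(\varphi-\bar\varphi)w$ and $\eta(s)=\int_a^sg\,\Delta r$. Then
\[
\eta(a)=\eta(b)=0,\qquad |g|\le|w|,\qquad
|\eta|\le|w|\int_a^b\varphi\,\Delta r .
\]
If $\varphi$ is continuous and has small enough integral, then $\eta$ is
allowed in Definition~\ref{def:min}. Subtracting the vanishing first variation
from $I[q+\eta]-I[q]$ gives
\begin{equation}\label{needle}
0\le\int_a^b\bigl[L(s,q^\sigma+\eta^\sigma,v+g)-L(z)
-\partial_2L(z)\cdot\eta^\sigma-p\cdot g\bigr]\Delta s .
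\end{equation}

Since $t\in D$, there are $c<d$ in $\T$ with $c\le t\le d$ and
$\varepsilon=d-c$ arbitrarily small. The indicator of $A=[c,d)\cap\T$ is a
pointwise limit of continuous functions with values in $[0,1]$. By dominated
convergence, \eqref{needle} holds for this indicator when $\varepsilon$ is
small.

Outside $A$, both $\eta^\sigma$ and $g$ are $O(\varepsilon)$, so the integrand
is uniformly $o(\varepsilon)$. The set $A$ has mass $\varepsilon$. Since $z$
is continuous at $t$, the integrand on $A$ tends uniformly to
\[
L(t,q(t),v(t)+w)-L(z(t))-p(t)\cdot w=H(t)-K(t,v(t)+w).
\]
Divide \eqref{needle} by $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{theorem}[energy balance on a fixed time scale]\label{thm:fixed}
Let $q$ be a local minimizer of \eqref{P}.
\begin{enumerate}
\item[(i)] If $t\in D$, then, as $s\to t$ with $s\in D$,
\[
\HH(s)-\HH(t)=-\partial_1L(z(t))\,(s-t)+o(|s-t|).
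\]
In particular, \eqref{E} holds at each point having a neighborhood in $\T$
that is contained in $D$.
\item[(ii)] If $t<s=\sigma(t)$ and $s\in\T^\kappa$, then
\[
H(s)-H(t)=-\mu(t)\,\partial_1L(z(t))
+\bigl(\mu(t)-\mu(s)\bigr)\,\partial_2L(z(t))\cdot v(s)-R(t),
\]
where $R(t)=L(z(s))-L(z(t))-\nabla L(z(t))\cdot(z(s)-z(t))$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $D$ we have $\HH=H$ and $q^\sigma=q$. For $s\in D$ near $t$, continuity
of $v$ at $t$ gives $|v(s)-v(t)|<\delta$. Applying Lemma~\ref{lem:W} at $s$
and at $t$, we obtain
\begin{equation}\label{squeeze}
K(s,v(t))-K(t,v(t))\le H(s)-H(t)\le K(s,v(s))-K(t,v(s)).
\end{equation}
Let $w$ be either $v(t)$ or $v(s)$, so that $w\to v(t)$ as $s\to t$. By
\eqref{EL},
\[
(p(s)-p(t))\cdot w=\partial_2L(z(t))\cdot v(t)\,(s-t)+o(|s-t|).
\]
By the mean value theorem and $q(s)-q(t)=v(t)(s-t)+o(|s-t|)$,
\[
L(s,q(s),w)-L(t,q(t),w)
=\bigl[\partial_1L(z(t))+\partial_2L(z(t))\cdot v(t)\bigr](s-t)+o(|s-t|).
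\]
Subtracting, we see that both bounds in \eqref{squeeze} equal
$-\partial_1L(z(t))(s-t)+o(|s-t|)$.

(ii) By \eqref{EL}, $p(s)=p(t)+\mu(t)\partial_2L(z(t))$. Hence
\[
H(s)-H(t)=\mu(t)\,\partial_2L(z(t))\cdot v(s)+p(t)\cdot(v(s)-v(t))
-\bigl[L(z(s))-L(z(t))\bigr].
\]
Since $z(s)-z(t)=\bigl(\mu(t),\,\mu(s)v(s),\,v(s)-v(t)\bigr)$, the bracket
equals
\[
\mu(t)\,\partial_1L(z(t))+\mu(s)\,\partial_2L(z(t))\cdot v(s)
+p(t)\cdot(v(s)-v(t))+R(t).
\]
Substituting this expression proves the formula.
\end{proof}

The second Erdmann condition \cite[Corollary~2]{BMT} asserts that $H$ is
constant for autonomous problems. On uniform grids it fails for a whole class
of Lagrangians.

\begin{corollary}
Let $\T=\{a,a+h,\dots,b\}$, and let $L=L(u,v)$ be strictly convex. Along a
local minimizer, $H$ is nonincreasing, and it is constant only if $q$ is
constant.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:fixed}(ii) gives $H(t+h)-H(t)=-R(t)\le0$. By strict
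convexity, equality forces $q^\sigma(t+h)=q^\sigma(t)$ and $v(t+h)=v(t)$. The
first of these means $v(t+h)=0$, so $v(t)=0$ as well. If $H$ is constant, it
follows that $v=0$ on $\T^\kappa$.
\end{proof}

\begin{ex}
Let $L=v^2-t$ and $q_a=q_b=0$. On every time scale the minimizer is $q=0$,
with $\HH(t)=t-\mu(t)$ and $F(t)=a-\mu(t)$. So \eqref{F} says that the
graininess is constant. On a finite time scale,
\[
I[0]=-\tfrac12(b^2-a^2)+\tfrac12\sum_{t<b}\mu(t)^2 .
\]
For a given number of nodes, this is smallest on the uniform grid, in
agreement with Theorem~\ref{thm:def}.

Now take $\T=[-1,0]\cup\{2^{-k}:k\ge0\}$. Then $\HH(t)=t$ on $[-1,0]$, while
$\HH(2^{-k})=0$ for $k\ge1$. Thus $\HH$ has no delta derivative at the dense
point $0$, and the restriction $s\in D$ in Theorem~\ref{thm:fixed}(i) cannot
be dropped.
\end{ex}

\section{AN APPLICATION: NOETHER'S THEOREM}

Let $\tau$ and $\xi$ be the time and space generators of a family of
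transformations, evaluated along $q$. We assume that they are delta
differentiable functions of $t$. Invariance of $I$ in the sense of \cite{BMT}
is expressed by the identity
\begin{equation}\label{inv}
\partial_1L(z)\,\tau+\partial_2L(z)\cdot\xi^\sigma+p\cdot\xi^\Delta
-H\tau^\Delta=0\qquad\text{on }\T^\kappa .
\end{equation}
Theorem~6 of \cite{BMT} concludes that $N=p\cdot\xi-\HH\tau$ is constant along
every solution of \eqref{EL}. In Example~\ref{ex:three}, however, \eqref{inv}
holds with $\tau=1$ and $\xi=0$, and $N=-\HH$ is not constant. As pointed out
in \cite{ACP,ACHP}, the second equation has to be assumed.
Theorem~\ref{thm:def} puts that assumption in variational form.

\begin{theorem}[Noether's theorem]
Suppose that $q\in C^1_{rd}$ satisfies \eqref{EL} and \eqref{inv}, and is
stationary under deformations of $\T$. Then $N$ is constant on $\T^\kappa$.
\end{theorem}

\begin{proof}
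By Theorem~\ref{thm:def}, \eqref{F} holds. Use \eqref{EL} and \eqref{F} to
extend $p$ and $\HH$ to all of $\T$, so that $p^\Delta=\partial_2L(z)$ and
$\HH^\Delta=-\partial_1L(z)$ on $\T^\kappa$. As in \cite{BMT}, the product
rule gives
\[
N^\Delta=\partial_2L(z)\cdot\xi^\sigma+p\cdot\xi^\Delta
+\partial_1L(z)\,(\tau+\mu\tau^\Delta)
-\bigl(H+\mu\,\partial_1L(z)\bigr)\tau^\Delta .
\]
The terms containing $\mu$ cancel, and the rest vanishes by \eqref{inv}.
\end{proof}

\section{CONCLUSION AND FUTURE WORK}

Equation \eqref{E} expresses stationarity with respect to the time scale. It
is a necessary condition for all problems \eqref{P} only when $\T$ is an
interval, in which case the deformations $S_\varepsilon$ leave $\T$ unchanged.
On other time scales, Theorem~\ref{thm:fixed} describes the energy of a
minimizer along the right-dense points and across each gap. We have not
determined when these two local laws add up to a global balance on a time
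scale with infinitely many gaps. This requires control of the sum of the
remainders $R(t)$.

\end{document}
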